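\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ite}[3]{(#1\,?\,#2\!:\!#3)}
\newcommand{\cond}[2]{(#1\mid #2)}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\while}[2]{\mathsf{while}\ #1\ \mathsf{do}\ #2}
\newcommand{\norm}{\mathsf{norm}}
\newcommand{\leak}{\mathsf{leak}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\pos}[1]{\lceil #1\rceil}
\newcommand{\EXP}{\textsc{ExpTime}}

\title{The modal aleatoric calculus with loops: equivalence is ExpTime-complete on finite models and $\Pi^1_1$-complete on countable models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Modal Aleatoric Calculus with Loops}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We extend the modal aleatoric calculus with while loops. Loop guards are arbitrary formulae, and Bayesian conditioning may be nested inside and around loops. We ask whether two formulae have the same value whatever the biases of the coins and the beliefs of the agents. On finite models this problem is \EXP-complete, and it is settled by a single test model that can be built in exponential time. On countable models it is $\Pi^1_1$-complete, so it has no sound and complete effective calculus. The upper bounds hold whether or not agents are required to know their own beliefs. The lower bounds hold for one unconstrained agent, and for two agents who know their own beliefs.
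\end{abstract}

\section{Introduction}

In the modal aleatoric calculus of French, Gozzard and Reynolds \cite{mac}, a formula is a procedure that flips coins and draws worlds from the beliefs of agents. Its value is the chance that the procedure succeeds. Values are never compared inside the language, and the basic judgement is that two formulae are \emph{equivalent}.

A formula of that calculus explores a model to a bounded depth. Common belief, or a strategy that continues until some event occurs, needs iteration. We therefore add loops, together with conditioning of whole protocols. The resulting language also expresses Bayesian updates of the model, which \cite{mac} proposes as future work. Read as a programming language, it consists of probabilistic while programs over uninterpreted actions, with nested inference and with guards that may run other programs.

We determine the complexity of equivalence for this language.
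\begin{itemize}
\item On finite models, with no bound on their size, equivalence is \EXP-complete (Theorem~\ref{thm:finite}). This is the complexity of propositional dynamic logic without any probabilities.
\item On countable models it is $\Pi^1_1$-complete (Theorem~\ref{thm:countable}). Under the unrestricted semantics of \cite{mac}, then, no effective calculus captures the extended language.
\end{itemize}
Both upper bounds allow any chosen set of agents to be \emph{introspective}, that is, certain of their own beliefs. Both lower bounds hold with one unconstrained agent, and with two introspective agents.

The first result rests on the absence of comparisons. Once we know which quantities are $0$ or $1$, the rest are related by rational functions, and finitely many sample beliefs detect all the relations that matter. The second holds because an infinite run can compare probabilities after all: it survives with positive probability only if a certain series converges.

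\section{Related Work}

The calculus of \cite{mac} has been extended with announcements \cite{adel} and to a description logic, for which consistency of acyclic knowledge bases is decidable \cite{adl}. French has added a fixed-point operator to the non-modal fragment and related it to rational functions \cite{coins}, and has proposed a proof system for aleatoric logic \cite{chance}. Our loops move between worlds. We know of no earlier decision procedure for aleatoric equivalence with such loops.

Kozen's probabilistic dynamic logic \cite{kozen} has a polynomial space decision procedure for a fragment with well-structured programs and Boolean tests. R\'o\.zowski et al.\ decide and axiomatise bisimilarity of uninterpreted probabilistic while programs with Boolean tests and fixed biases \cite{probgkat}. Piedeleu et al.\ axiomatise loop-free programs with conditioning and fixed biases \cite{circuits}. Here the success probability of one loop may be the bias of a guard in another, or a normalising constant inside it. Values thus depend non-linearly on the whole reachable model.

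For probabilistic CTL, which compares probabilities with constants, Chodil and Ku\v cera proved that finite satisfiability is undecidable \cite{ck1} and that general satisfiability is highly undecidable \cite{ck2}. If only the constants $0$ and $1$ are allowed, both problems are \EXP-complete \cite{bfkk}. Our language has arithmetic, but no thresholds other than $0$ and $1$. It behaves like the qualitative logic on finite models and like the full logic on countable ones.

We borrow several techniques. Section~\ref{sec:types} adapts Pratt's elimination method \cite{pratt}, in its form for flow charts \cite{hs}. Collecting sample points until their span stops growing is the method of Karr \cite{karr} and Tzeng \cite{tzeng}, used for polynomial relations of bounded degree by M\"uller-Olm and Seidl \cite{mos}. The additional work here is to handle the circular equations caused by introspection (Lemma~\ref{lem:step}) and by cycles in the model (Lemma~\ref{lem:limit}). Recurring computations are a standard source of $\Sigma^1_1$-hardness \cite{ah}. Counters are also stored in probabilities in \cite{ck1,ck2}, with the help of exact thresholds.

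\section{Syntax and Semantics}

\subsection{Syntax}

Fix a set $X$ of variables and a set $N$ of agents. \emph{Formulae} $\alpha$ and \emph{protocols} $\rho$ are given by
\begin{align*}
\alpha &::= x \mid \top \mid \bot \mid \ite{\alpha}{\alpha}{\alpha} \mid \dia{\rho}\alpha,\\
\rho &::= i \mid \alpha? \mid \rho;\rho \mid \ite{\alpha}{\rho}{\rho} \mid \while{\alpha}{\rho} \mid \norm(\rho),
\end{align*}
where $x\in X$ and $i\in N$. The protocol $i$ moves to a world drawn from the beliefs of agent $i$. The protocol $\alpha?$ samples $\alpha$ and fails if the result is false. The protocol $\norm(\rho)$ is $\rho$ conditioned on successful termination.

In measuring \emph{size} we count each distinct subformula once, including those inside protocols. A subformula $\dia\rho\alpha$ contributes the length of $\rho$, with each formula in $\rho$ counted as one symbol, and any other subformula contributes $1$.

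\subsection{Semantics}

\begin{definition}
A \emph{model} $P=(W,\pi,f)$ has a set $W$ of worlds and values $f_w(x)\in[0,1]$. For each agent $i$ it has a non-negative $W\times W$ matrix $\pi_i$, whose rows $\pi_i(w)$ sum to $1$ or $0$. Agent $i$ is \emph{introspective} if $\pi_i(w,v)>0$ implies $\pi_i(v)=\pi_i(w)$. For $J\subseteq N$, a \emph{$J$-model} is one in which all agents in $J$ are introspective. We call $N$-models \emph{introspective}.
\end{definition}

The $\emptyset$-models are the probability models of \cite{mac}. Only countably many worlds are reachable from any world, so we may assume that $W$ is countable.

\begin{definition}
A formula has a value $P_w(\alpha)\in[0,1]$ at each world. A protocol denotes a substochastic $W\times W$ matrix, for which we use the same letter. We put $P_w(x)=f_w(x)$, $P_w(\top)=1$, $P_w(\bot)=0$, and
\begin{align*}
P_w(\ite\alpha\beta\gamma)&=P_w(\alpha)P_w(\beta)+(1-P_w(\alpha))P_w(\gamma),\\
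P_w(\dia\rho\alpha)&=\textstyle\sum_v\rho(w,v)P_v(\alpha).
\end{align*}
Let $A$ be the diagonal matrix of the values of $\alpha$. The protocols
\[
i,\qquad \alpha?,\qquad \rho;\sigma,\qquad \ite\alpha\rho\sigma,\qquad \while\alpha\rho
\]
denote $\pi_i$, $A$, $\rho\sigma$, $A\rho+(I-A)\sigma$ and $\sum_{k\geq0}(A\rho)^k(I-A)$ respectively. The matrix $\norm(\rho)$ is obtained by dividing each non-zero row of $\rho$ by its sum.

Two formulae are \emph{equivalent} on a class of models if they have equal values at every world of every model in the class.
\end{definition}

\paragraph{Abbreviations:}
We write $\lnot\alpha$ for $\ite\alpha\bot\top$. The conjunction $\ite\alpha\beta\bot$ multiplies values, so we write it as $\alpha\beta$ and use powers accordingly. Further,
\[
\cond\alpha\beta_i=\lnot\dia{\norm(i;\beta?)}\lnot\alpha,
\qquad
\pos\alpha=\dia{\while{\lnot\alpha}{\top?}}\top .
\]
The first is the conditional expectation of \cite{mac}, including its value $1$ when $\beta$ is impossible. The second has value $1$ if $\alpha$ has positive value, and $0$ otherwise. A formula that takes only the values $0$ and $1$ is \emph{crisp}.

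To evaluate $\alpha$ after agent $i$ has conditioned her beliefs on $\beta$ throughout the model, replace $i$ by $\norm(i;\beta?)$ in $\alpha$. Expanding nested updates of this kind increases size at most quadratically. Loops move through a fixed model, however, and do not update it repeatedly.

Unconstrained agents can be simulated by introspective ones. Given $J$, let $\alpha^\dagger$ result from replacing each $i\notin J$ by $\norm(a_i;b)$, where the $a_i$ and $b$ are new agents.

\begin{lemma}\label{lem:dagger}
The formulae $\alpha,\beta$ are equivalent on $J$-models if and only if $\alpha^\dagger,\beta^\dagger$ are equivalent on introspective models. The same holds for finite models.
\end{lemma}

\begin{proof}
An introspective model gives a $J$-model on the same worlds if we take $\norm(a_i;b)$ as $\pi_i$ for $i\notin J$. In it $\alpha$ has the values of $\alpha^\dagger$.

Conversely, given a $J$-model, add a world $(w,i,v)$ whenever $i\notin J$ and $\pi_i(w,v)>0$. At $w$ and at each $(w,i,v)$, let $a_i$ give $(w,i,v')$ probability $\pi_i(w,v')$. At $v$ and at each $(w,i,v)$, let $b$ give $v$ probability $1$. All other rows at the new worlds are zero, and the original agents outside $J$ are dropped. This model is introspective, and at the old worlds $\alpha^\dagger$ has the values of $\alpha$. \qed
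\end{proof}

\subsection{Example}\label{sec:example}

On introspective models the protocols
\[
\norm(i;\beta?)\qquad\text{and}\qquad i;\while{\lnot\beta}{i}
\]
have the same matrix, because the loop keeps drawing from one distribution until $\beta$ succeeds. This is the correctness of rejection sampling. It fails on unconstrained models.

Finiteness matters too. Suppose that at every reachable world $x$ is positive and the row of $\pi_i$ is non-zero. In a finite model $\while{\lnot x}{i}$ then terminates with probability $1$. On an infinite chain where $x$ takes the values $\frac14,\frac18,\dots$, it terminates with probability at most $\frac12$.

\section{Equivalence on finite models}

Fix two formulae of total size $n$, and discard the agents and variables that do not occur in them. \emph{Polynomial} means at most $n^{O(1)}$, and \emph{exponential} means at most $2^{n^{O(1)}}$. Until Theorem~\ref{thm:finite}, all models are finite and introspective.

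\subsection{Flow graphs}

The \emph{stages} are $\top$, the subformulae of the two formulae, and $\dia\rho\top$ for each $\norm(\rho)$ that occurs. List them as $\phi_1,\dots,\phi_m$ in order of written length. Each stage then follows its proper subformulae and the normalising constants that it uses.

Each protocol has a \emph{flow graph} of linear size, with an entry and an exit. No edge leaves the exit.
\begin{itemize}
\item For $i$ or $\beta?$, take a single edge labelled $i$ or $\beta$.
\item For $\rho;\sigma$, identify the exit of $\rho$ with the entry of $\sigma$.
\item For $\ite\beta\rho\sigma$, join a new entry to the two entries by edges labelled $\beta$ and $\lnot\beta$, and identify the exits.
\item For $\while\beta\rho$, make the exit of $\rho$ the new entry. Join it to the entry of $\rho$ by an edge labelled $\beta$, and to a new exit by an edge labelled $\lnot\beta$.
\item For $\norm(\rho)$, join a new entry to that of $\rho$ by an edge labelled $1/\dia\rho\top$, where $1/0$ is read as $0$.
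\end{itemize}
A \emph{configuration} is a pair $(q,w)$ of a node and a world. An $i$-edge from $q$ to $q'$ leads from $(q,w)$ to $(q',v)$ with weight $\pi_i(w,v)$. Any other edge is \emph{local}: it keeps the world $w$, and its weight is the value of its label at $w$. The weight of a run is the product of the weights of its steps.

By induction on $\rho$, the total weights of the runs from a fixed node to the exit form a substochastic matrix, and for the entry this matrix is $\rho$. For a stage $\phi_s=\dia\rho\alpha$, put
\[
V^s(q,w)=\sum_{\text{runs from $(q,w)$ to some $(\text{exit},v)$}}\text{weight}\cdot P_v(\alpha).
\]
This lies in $[0,1]$, and at the entry it is $P_w(\phi_s)$. Any other stage is given one node $q$, with $V^s(q,w)=P_w(\phi_s)$. Write $V^s(w)$ for the vector indexed by nodes. A configuration is \emph{live} if $V^s(q,w)>0$.

\begin{lemma}\label{lem:transient}
For each stage, the total weight of all runs that visit only live configurations is finite.
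\end{lemma}

\begin{proof}
Let $\phi_s=\dia\rho\alpha$, and let $K$ be the matrix of one-step weights between live configurations. Let $a$ have entry $P_v(\alpha)$ at $(\text{exit},v)$ and $0$ elsewhere. Every run that contributes to $V^s$ is live, so $V^s=\sum_kK^ka$ on live configurations. Now $K^kV^s$ is a tail of this series and tends to $0$. All entries of $V^s$ here are positive, so $K^k\to0$. As $K$ is a finite matrix, its spectral radius is less than $1$ and $\sum_kK^k$ converges. \qed
\end{proof}

\subsection{Types}\label{sec:types}

We first determine which values are $0$ and which are $1$. \emph{Reachability formulae} are built from $\true$ and letters $x^+,x^-$ using Boolean connectives and the construct $\dia{G,q}\psi$. The letters mean $f_w(x)>0$ and $f_w(x)<1$. Here $G$ is a finite graph with an entry and an exit, whose edges are labelled by agents or by reachability formulae. The formula $\dia{G,q}\psi$ holds at $w$ if some run leads from $(q,w)$ to the exit at a world satisfying $\psi$. In such a run an $i$-edge makes a move of positive probability, and an edge labelled $\chi$ requires $\chi$ at the current world. We omit $q$ when it is the entry.

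We define reachability formulae $\alpha^+$, $\alpha^-$ and $\leak(\rho)$. Let $\rho^\circ$ be the flow graph of $\rho$ with the labels $\beta$, $\lnot\beta$ and $1/\dia\sigma\top$ replaced by $\beta^+$, $\beta^-$ and $(\dia\sigma\top)^+$. Put $\top^+=\bot^-=\true$, $\top^-=\bot^+=\lnot\true$, and
\begin{align*}
\ite\alpha\beta\gamma^\pm&=(\alpha^+\land\beta^\pm)\lor(\alpha^-\land\gamma^\pm),\\
(\dia\rho\alpha)^+&=\dia{\rho^\circ}\alpha^+,\\
(\dia\rho\alpha)^-&=\leak(\rho)\lor\dia{\rho^\circ}\alpha^-,\\
\leak(i)&=\lnot\dia{i^\circ}\true,\\
\leak(\beta?)&=\beta^-,\\
\leak(\rho;\sigma)&=\leak(\rho)\lor\dia{\rho^\circ}\leak(\sigma),\\
\leak(\ite\beta\rho\sigma)&=(\beta^+\land\leak(\rho))\lor(\beta^-\land\leak(\sigma)),\\
\leak(\norm(\rho))&=\lnot\dia{\rho^\circ}\true.
\end{align*}
For $\omega=\while\beta\rho$, let $G_\omega$ be $\omega^\circ$ with its exit deleted and its entry serving as the exit. Put
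\[
\leak(\omega)=\dia{G_\omega}\bigl((\beta^+\land\leak(\rho))\lor\lnot\dia{\omega^\circ}\true\bigr).
\]

\begin{lemma}\label{lem:signs}
At a world $w$, the formula $\alpha^+$ holds iff $P_w(\alpha)>0$, the formula $\alpha^-$ holds iff $P_w(\alpha)<1$, and $\leak(\rho)$ holds iff row $w$ of $\rho$ has sum less than $1$. For a stage $\dia\rho\alpha$, the configuration $(q,w)$ is live iff $\dia{\rho^\circ,q}\alpha^+$ holds at $w$.
\end{lemma}

\begin{proof}
Use simultaneous induction. Only $\leak(\omega)$ needs comment. If it holds, the loop reaches with positive probability a world where its body can fail, or from which it cannot terminate. If it does not hold, the body never fails, and termination is possible from every world that the loop reaches. As there are finitely many worlds, the loop then terminates almost surely. \qed
\end{proof}

Let $\Sigma_0$ consist of $\true$ and all subformulae of the $\phi_s^\pm$, including edge labels, with $\dia{G,q}\psi$ included for every node $q$ whenever $\dia G\psi$ occurs. Let $\Sigma$ contain $\Sigma_0$ and, for each agent $i$ and each $\chi\in\Sigma_0$, a symbol $\Diamond_i\chi$ meaning that $\chi$ holds at some $i$-successor. The set $\Sigma$ has polynomially many members.

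The \emph{type} of a world is the set of members of $\Sigma$ true there. By a \emph{type} we mean the type of some world in some model. A labelling of the worlds by subsets of $\Sigma$ gives each world its type exactly when every label satisfies the following conditions.
\begin{description}
\item[L1] It contains $\true$, respects the Boolean connectives, and agrees with the valuation on the letters.
\item[L2] It contains $\dia{G,q}\psi$ in each of three cases: $q$ is the exit and it contains $\psi$; an edge labelled $\chi$ leads from $q$ to $q'$ and it contains $\chi$ and $\dia{G,q'}\psi$; an $i$-edge leads from $q$ to $q'$ and it contains $\Diamond_i\dia{G,q'}\psi$.
\item[L3] It contains $\Diamond_i\chi$ iff the label of some $i$-successor contains $\chi$.
\item[L4] Each $\dia{G,q}\psi$ in it has a witnessing run, when $\psi$ and the edge conditions are read from the labels.
\end{description}
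Necessity is clear. Sufficiency follows by induction on formulae. A labelled $\dia{G,q}\psi$ is true by L4, and a true one is labelled by applying L2 and L3 backwards along its run.

An \emph{$i$-cell} of a model is a row of $\pi_i$, tagged with the agent $i$. We count the zero row as an $i$-cell of every model. The \emph{kind} of a cell is the set of members of $\Sigma_0$ true somewhere in its support. For $\tau\subseteq\Sigma$, let $\tau_i=\{\chi:\Diamond_i\chi\in\tau\}$. Thus at a world of type $\tau$ the $i$-cell has kind $\tau_i$. By introspection, the worlds in an $i$-cell of kind $\kappa$ have their types in
\[
T_i(\kappa)=\{\text{types }\tau:\ \tau_i=\kappa\text{ and }\tau\cap\Sigma_0\subseteq\kappa\}.
\]

\begin{lemma}\label{lem:base}
A model $B_0$ containing a world of every type can be built in exponential time.
\end{lemma}

\begin{proof}
Begin with all subsets of $\Sigma$ that satisfy L2, and satisfy L1 for a valuation in $\{0,\frac12,1\}$. Make $\tau'$ an $i$-successor of $\tau$ when $\tau'_i=\tau_i$ and $\tau'\cap\Sigma_0\subseteq\tau_i$. Repeatedly delete any set at which L3 or L4 fails. No type is ever deleted, since successors and witnessing runs in a model map to successors and witnessing runs between types.

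On the remaining sets use the uniform distribution over the $i$-successors, or the zero row if there are none. The successors of $\tau$ depend only on $\tau_i$, so the model is introspective. By L1--L4 each remaining set is its own type. \qed
\end{proof}

\begin{lemma}\label{lem:graft}
Add finitely many worlds to a model $P$, without changing the old rows. Give each new world a type $\tau$ as its label, and a valuation that agrees with $\tau$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] For every agent $j$, each new world is given a $j$-cell of $P$ of kind $\tau_j$.
\item[(b)] This is so for all $j\neq i$, and the new worlds share a new $i$-cell whose support is the set of new worlds. For some $i$-cell $c$ of kind $\kappa$, in some model, the labels lie in $T_i(\kappa)$ and include the types of all worlds in $c$.
\end{enumerate}
Then the enlarged model is introspective, old worlds keep their values and types, and each new world has its label as its type.
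\end{lemma}

\begin{proof}
The first two claims and L1--L3 follow directly from the hypotheses. For L4, let $\dia{G,q}\psi$ belong to the label $\tau$ of a new world. Take a witnessing run from an actual world of type $\tau$, and copy its initial local steps. If the run ends there, we are done. Otherwise it next follows a $j$-edge to some node $q'$, and $\dia{G,q'}\psi\in\tau_j$. If the new world has an old $j$-cell, that cell contains a world satisfying $\dia{G,q'}\psi$, and we finish with a run from there.

The remaining case is (b) with $j=i$. Since $\tau_i=\kappa$, some world in $c$ has a witnessing run from $q'$. This run stays in $c$ for as long as it uses only local edges and $i$-edges. Copy that part onto new worlds with the same types. If the run then follows an edge of another agent, finish in an old cell as before. \qed
\end{proof}

\subsection{The equations of a cell}

The \emph{vector} of a cell $c$ is $\theta(c)=(\theta^1(c),\dots,\theta^m(c))$, where
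\[
\theta^s(c)=\textstyle\sum_uc(u)V^s(u).
\]
It has polynomial length. The \emph{data} of a world $w$ are its valuation and the vectors $\theta_j=\theta(\pi_j(w))$.

\begin{lemma}\label{lem:local}
For each type $\tau$ and stage $s$ there are a vector $b^s$ and matrices $C^s_j$ of rational functions of the data, involving only the valuation and stages before $s$, with the following property. At every world $w$ of type $\tau$ they are defined and non-negative, and
\begin{equation}\label{eq:local}
V^s(w)=b^s+\textstyle\sum_jC^s_j\theta^s_j .
\end{equation}
There are also an exponential bound $D$ and polynomials $\Delta_\tau$, non-zero at every world of type $\tau$, such that $\Delta_\tau$ and all entries of $\Delta_\tau b^s$, $\Delta_\tau C_j^s$ and $\Delta_\tau C_j^s\theta_j^s$ are polynomials of degree at most $D$.
\end{lemma}

\begin{proof}
Use induction on $s$. By (\ref{eq:local}), the values of earlier stages are rational functions of the data. If $\phi_s$ is a variable, a constant or an if-then-else, take its value as $b^s$ and put $C^s_j=0$.

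Let $\phi_s=\dia\rho\alpha$. Let $L$ be the matrix of weights of local edges at $w$, and $E_j$ the adjacency matrix of $j$-edges. Let $a$ have entry $P_w(\alpha)$ at the exit and $0$ elsewhere. Then
\[
V^s(w)=a+LV^s(w)+\textstyle\sum_jE_j\theta_j^s.
\]
Let $Z$ be the diagonal $0$--$1$ matrix selecting the nodes that are live at $w$. By Lemma~\ref{lem:signs}, the type determines $Z$ and determines which normalising constants are zero. By Lemma~\ref{lem:transient} the series $\sum_k(ZLZ)^k$ converges. Since $ZV^s(w)=V^s(w)$, we may take
\[
b^s=(I-ZLZ)^{-1}Za,\qquad C_j^s=(I-ZLZ)^{-1}ZE_j .
\]
Use Cramer's rule and keep a common denominator. We only divide by quantities that are non-zero at all worlds of type $\tau$, and each stage multiplies the degrees by a polynomial factor. \qed
\end{proof}

Average (\ref{eq:local}) over an $i$-cell $c$. Every world in $c$ has $c$ as its own $i$-cell, so
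\begin{equation}\label{eq:cell}
\Bigl(I-\sum_uc(u)C^s_i(u)\Bigr)\theta^s(c)
=\sum_uc(u)\Bigl(b^s(u)+\sum_{j\neq i}C^s_j(u)\,\theta^s(\pi_j(u))\Bigr).
\end{equation}
Collect these equations over all cells of a model as
\begin{equation}\label{eq:global}
(I-G)\,\theta^s=\bar b+H\theta^s .
\end{equation}
Here $G$ and $H$ are non-negative, and $G$ is block diagonal with a block for each cell.

\begin{lemma}\label{lem:contract}
The matrix $I-G$ is invertible, and $M=(I-G)^{-1}H$ has spectral radius less than $1$.
\end{lemma}

\begin{proof}
The entry $C_j^s(u)(q,q')$ is the total weight of the live local runs at $u$ from $q$ to the source of a $j$-edge into $q'$. So for $k\geq1$, an entry of $(G+H)^k$ is a sum over live runs with $k-1$ agent steps, together with a choice of a further agent edge. Each run is counted with at most its weight. By Lemma~\ref{lem:transient}, $\sum_k(G+H)^k$ converges. Hence $\sum_kG^k$ converges to $(I-G)^{-1}$. Expanding into words in $G$ and $H$ gives $\sum_kM^k\leq\sum_k(G+H)^k$ entrywise. \qed
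\end{proof}

In particular (\ref{eq:cell}) determines $\theta(c)$, one stage at a time, from the probabilities, types, valuations and other cells of the worlds in $c$.

\subsection{A test model}

Let $B$ be a model extending $B_0$. An $i$-cell of kind $\kappa$, in any model, is \emph{good for $B$} if its vector satisfies every real polynomial equation of degree at most $D$ that is satisfied by the vectors of all $i$-cells of kind $\kappa$ in $B$. Our aim is a model for which every cell is good.

A \emph{grid valuation} for a type $\tau$ is one that agrees with $\tau$ and whose values are multiples of $1/(D+2)$. We use the following observation.
\begin{quote}
$(*)$\quad Let $p$ be a polynomial of degree at most $D$ in a valuation and some of the vectors $\theta_j$. Suppose $p$ vanishes on all combinations of a grid valuation for $\tau$ with $j$-cells of $B$ of kinds $\tau_j$. Then it vanishes on all combinations of a valuation agreeing with $\tau$ and good $j$-cells of kinds $\tau_j$.
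\end{quote}
To see this, replace the arguments one at a time. For a cell, use the definition of goodness. For a variable that $\tau$ places strictly between $0$ and $1$, use its $D+1$ grid values.

Let $\kappa$ be the kind of a non-zero $i$-cell. A \emph{profile} for $(i,\kappa)$ consists of a type $\tau\in T_i(\kappa)$, a grid valuation for $\tau$, and for each $j\neq i$ a $j$-cell of $B$ of kind $\tau_j$. Every type in $T_i(\kappa)$ has a profile, because $B$ extends $B_0$.

Given numbers $t_z\geq0$ indexed by the profiles, add one world for each profile $z$. Put these worlds in a new $i$-cell with probabilities proportional to $1+t_z$. By Lemma~\ref{lem:graft}(b) they have the intended types, so the cell has kind $\kappa$. Solving (\ref{eq:cell}) stage by stage expresses its vector as a rational function $\Theta(t)$, defined at all $t\geq0$.

Let $r$ be one more than the number of entries in all the $b^s$ and $C^s_i$ for a single type and agent. This number is polynomial. Let $D'$ bound the degree of the numerator of $p(\Theta(t))$ whenever $p$ has degree at most $D$ and all but at most $r$ of the $t_z$ are set to zero. Each stage multiplies degrees by at most a polynomial in $n$, $D$ and the number of profiles. So $D'$ can be taken exponential as long as $B$ has exponentially many cells.

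A \emph{trial cell} is the cell obtained from a vector $t$ with entries in $\{0,\dots,D'\}$, at most $r$ of them non-zero. We call $B$ \emph{saturated} if all its trial cells are good for it.

\begin{lemma}\label{lem:saturate}
A saturated model with rational probabilities can be built in exponential time.
\end{lemma}

\begin{proof}
Start from $B_0$. While some trial cell is not good, add it. Each addition lowers, for one pair $(i,\kappa)$, the dimension of the space of polynomials of degree at most $D$ vanishing on its cells. These dimensions and the number of pairs are exponential. Thus the number of cells is exponential throughout. So are the number of profiles, the number of worlds and $D'$. Since $r$ is polynomial, each round has exponentially many trial cells.

The probabilities and valuations used are fractions of polynomial bit length. We evaluate a model one stage at a time, by solving the linear system on its live configurations. A stage multiplies bit lengths by at most a polynomial in the number of configurations. There are polynomially many stages, so all bit lengths are exponential. Finally, a cell is good iff its list of monomials of degree at most $D$ is in the span of the lists of the corresponding cells of $B$. This is a rank computation of exponential size. \qed
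\end{proof}

Fix a saturated model $B$. From now on \emph{good} means good for $B$.

\begin{lemma}\label{lem:step}
Let $c$ be an $i$-cell of a model $P$. If $\pi_j(u)$ is good for every world $u$ in $c$ and every $j\neq i$, then $c$ is good.
\end{lemma}

\begin{proof}
The zero cell is good, so let $c$ be non-zero, of kind $\kappa$. We reproduce $\theta(c)$ using signed weights on the profiles for $(i,\kappa)$.

Freeze the argument $\theta_i$ at $\theta(c)$. For a world in $c$ or a profile, let $F\in\mathbb R^r$ list the number $1$ and, for all $s$, the entries of
\[
C^s_i\qquad\text{and}\qquad b^s+\textstyle\sum_{j\neq i}C^s_j\theta^s_j .
\]
This is defined at a profile $z$ with type $\tau$. Indeed, to the disjoint union of $P$ and $B$ we may add a world with profile $z$ and $i$-cell $c$. By Lemma~\ref{lem:graft}(a) it has type $\tau$, so $\Delta_\tau$ is non-zero there.

Let $u$ be a world in $c$, of type $\tau$. Suppose a linear functional $\ell$ vanishes on $F(z)$ for all profiles $z$. Then $\Delta_\tau\,\ell(F)$ is a polynomial of degree at most $D$ that vanishes on the profiles with type $\tau$. By $(*)$ it vanishes at $u$, so $\ell(F(u))=0$. Hence $F(u)$ is in the span of the $F(z)$.

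Choose a set $S$ of at most $r$ profiles whose vectors $F(z)$ have that span. There is a real vector $t^*$, supported on $S$, such that
\begin{equation}\label{eq:match}
\sum_z(1+t^*_z)F(z)=\sum_uc(u)F(u).
\end{equation}
By the first coordinate, the weights $1+t_z^*$ sum to $1$.

We claim that $\Theta$ is defined at $t^*$ and that $\Theta(t^*)=\theta(c)$. Assume this for the stages before $s$. The coefficients at stage $s$ depend on $\theta_i$ only through those stages, so at $t^*$ they have their frozen values. By (\ref{eq:match}), the linear system defining $\Theta^s(t^*)$ is exactly the system (\ref{eq:cell}) for $c$. Its matrix is invertible by Lemma~\ref{lem:contract}, which proves the claim at stage $s$.

Now let $p$ have degree at most $D$ and vanish on the $i$-cells of kind $\kappa$ in $B$. By saturation, $p(\Theta(t))$ vanishes on $\{0,\dots,D'\}^S$. Its numerator has degree at most $D'$, so it is the zero rational function on $\mathbb R^S$. Therefore $p(\theta(c))=p(\Theta(t^*))=0$. \qed
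\end{proof}

Lemma~\ref{lem:step} gives an induction only when cells do not refer to each other in a cycle. We remove that restriction by a limit.

\begin{lemma}\label{lem:limit}
Every cell of every finite introspective model is good.
\end{lemma}

\begin{proof}
Let $P$ be such a model. For each cell $c$ of $P$ we construct cells $c_0,c_1,\dots$ of the same agent and kind, in successive finite extensions of $B$. If $c$ is zero, they are all zero. Otherwise let $c_0$ be any suitable cell of $B$. For an $i$-cell $c$, form $c_{d+1}$ from new copies of the worlds $u$ in $c$. A copy keeps the probability and valuation of $u$, and for $j\neq i$ it has the $j$-cell $(\pi_j(u))_d$.

By Lemma~\ref{lem:graft}(b), each copy has the type of its original. By Lemma~\ref{lem:step} and induction on $d$, every $c_d$ is good. Polynomial equations are preserved under limits, so it suffices to prove $\theta(c_d)\to\theta(c)$.

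Assume convergence for all cells at the stages before $s$. The coefficients $b^s,C^s_j$ at the copies of $u$ are given by the same rational functions as at $u$. Those functions are defined at $u$ and involve only earlier stages, so the coefficients converge to their values at $u$. Let $y_d$ collect the vectors $\theta^s(c_d)$, and let $y$ collect the $\theta^s(c)$. By (\ref{eq:cell}),
\[
(I-G_d)\,y_{d+1}=\bar b_d+H_d\,y_d,
\]
where $G_d,\bar b_d,H_d$ converge to the coefficients of (\ref{eq:global}) for $P$. All entries of $y_d$ lie in $[0,1]$, so
\[
y_{d+1}-y=M(y_d-y)+o(1).
\]
By Lemma~\ref{lem:contract} there is a norm in which $\|M\|<1$. The finite number $\limsup_d\|y_d-y\|$ is at most $\|M\|$ times itself, and so it is $0$. \qed
\end{proof}

\begin{theorem}\label{thm:finite}
Given formulae $\alpha,\beta$ and a set $J$ of agents, one can build in exponential time a finite $J$-model on which $\alpha$ and $\beta$ agree if and only if they are equivalent on all finite $J$-models. Equivalence on finite $J$-models is \EXP-complete. It is \EXP-hard already for one unconstrained agent, and for two introspective agents.
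\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dagger} and the first construction in its proof, we may assume that all agents are introspective. Build a saturated $B$. For every type $\tau$, every grid valuation for $\tau$, and every choice of $j$-cells of $B$ of kinds $\tau_j$, add a world as in Lemma~\ref{lem:graft}(a). This is the test model. It can be evaluated in exponential time, as in Lemma~\ref{lem:saturate}.

Suppose $\alpha$ and $\beta$ agree on it. At worlds of type $\tau$, the quantity
\[
\Delta_\tau\cdot(P_w(\alpha)-P_w(\beta))
\]
is a polynomial of degree at most $D$ in the data. It vanishes at the added worlds. By $(*)$ and Lemma~\ref{lem:limit}, it vanishes at every world of type $\tau$ in every finite introspective model. Since $\Delta_\tau$ is non-zero there, the formulae are equivalent. The converse is immediate.

For hardness, take modal logic with one relation and the operators $\Diamond$ and $\Diamond^*$ (reachability). It has the finite model property and an \EXP-hard satisfiability problem \cite{fl}. Translate it into crisp formulae by keeping the Boolean connectives and putting
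\[
p\mapsto\pos{x_p},\qquad \Diamond\psi\mapsto\pos{\dia i\psi},\qquad
\Diamond^*\psi\mapsto\pos{\dia{\while{\lnot\psi}{i}}\top}.
\]
The translation has value $1$ exactly where the formula holds for the relation $\pi_i(w,v)>0$. So the formula is unsatisfiable iff its translation is equivalent to $\bot$ on finite models. Lemma~\ref{lem:dagger} transfers this to two introspective agents. \qed
\end{proof}

\section{Equivalence on countable models}

We now allow infinite models, and work with one unconstrained agent $i$.

\subsection{Counter machines}

A \emph{counter machine} has finitely many states, counters and transitions, and may be nondeterministic. A transition has a source and a target state. For each counter it has a guard, \emph{zero} or \emph{positive}, and an increment $d\in\{-1,0,1\}$, where $d=-1$ requires the guard \emph{positive}. One state is marked. A run is \emph{recurring} if it visits that state infinitely often. We allow a run to start in any state with any natural counter values, because the simulation below is only accurate from some unknown time onwards.

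\begin{lemma}\label{lem:machine}
It is $\Sigma^1_1$-hard to decide whether a counter machine has a recurring run.
\end{lemma}

\begin{proof}
It is $\Sigma^1_1$-complete to decide whether a primitive recursive tree of finite sequences of natural numbers has an infinite branch \cite{rogers}. Given such a tree, build a machine that behaves as follows from its marked state. It reads its first counter as the code of a sequence and clears the other counters. It appends a nondeterministically chosen number to the sequence. If the result is in the tree, it stores its code and returns to the marked state; otherwise it stops. A branch gives a recurring run. Conversely, a recurring run follows a branch from its first visit to the marked state. \qed
\end{proof}

\subsection{The encoding}

Define
\[
\alpha\ll\beta\ =\ \lnot\dia{\while{\lnot\alpha}{(\lnot\beta)?}}\top .
\]
Writing formulae for their values, for $\beta>0$ this equals $1-\alpha/(\alpha+\beta-\alpha\beta)$. Hence, when $\beta>0$:
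\begin{enumerate}
\item[(i)] if its value exceeds $\frac12$, then $\alpha<\beta$;
\item[(ii)] its value is at least $1-\alpha/\beta$, and it is positive if $\alpha<1$.
\end{enumerate}

Fix a machine. Let $Y$ consist of a variable $\varepsilon$ (the tolerance), a variable $e$ (the unit), and a variable $c$ for each counter. The counter value $k$ will be represented by $c\approx e^k$. Let $g$ be the product of the variables in $Y$, and $g_y$ the product omitting $y$. Put
\[
\sigma=\norm(i;g?),\qquad a_y=\cond yg_i,\qquad h_y=\cond y{g_y}_i .
\]
Conditioning on $g$ lets us bound the next value of each variable from below as well as from above.

\begin{lemma}\label{lem:markov}
Suppose that $g$ and $\dia ig$ are positive at $w$. Let $y'$ be the value of $y$ after one step of $\sigma$ from $w$. Then, except with probability at most $2|Y|\varepsilon$,
\begin{equation}\label{eq:markov}
\varepsilon h_y\leq y'\leq a_y/\varepsilon\qquad\text{for all }y\in Y,
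\end{equation}
where the unprimed values are taken at $w$.
\end{lemma}

\begin{proof}
The expectation of $y'$ is $a_y$. The expectation of $1/y'$ is at most $\dia ig_y/\dia ig=1/h_y$. Apply Markov's inequality to both. \qed
\end{proof}

For a transition $t$, let $\gamma_t$ be the conjunction of
\begin{gather}
\lnot\varepsilon,\qquad \varepsilon^2\ll h_\varepsilon,\qquad e\ll\varepsilon^{102},\label{eq:c1}\\
\varepsilon a_e\ll e^4,\qquad \varepsilon e^4\ll h_e,\label{eq:c2}
\end{gather}
and, for each counter $c$ with increment $d$ in $t$,
\begin{gather}
\varepsilon e^4a_c\ll c^4e^{4+4d},\qquad \varepsilon c^4e^{4+4d}\ll e^4h_c,\label{eq:c3}\\
e\ll c^4\ \text{ if the guard is zero},\qquad c^4\ll e^3\ \text{ if it is positive}.\label{eq:c4}
\end{gather}

Take a further variable $m_t$ for each transition, and say that a world \emph{carries} $t$ if $m_t>0$. Let $\mathsf{mark}$ be a crisp formula saying that the world carries a transition with marked source. Using $\pos\cdot$, write a crisp formula $\mathsf{ok}$ that says:
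\begin{itemize}
\item $g>0$ and $\dia ig>0$;
\item the world carries exactly one transition, and its target is the source of every transition carried by an $i$-successor;
\item $\dia{\while{\lnot\mathsf{mark}}{\sigma}}\top$ has value $1$.
\end{itemize}
Finally, put
\[
\gamma=\mathsf{ok}\cdot\prod_t\ite{\pos{m_t}}{\gamma_t}{\top},
\qquad
\Omega=\lnot\dia{\while\gamma\sigma}\top .
\]
Let $w_0,w_1,\dots$ be the Markov chain with matrix $\sigma$, in which zero rows are replaced by self-loops. Since $\gamma$ is $0$ at those worlds,
\begin{equation}\label{eq:omega}
P_{w_0}(\Omega)=\mathbb E\prod_{n\geq0}P_{w_n}(\gamma).
\end{equation}

\begin{lemma}\label{lem:forward}
If the machine has a recurring run, then $\Omega$ is positive in some model.
\end{lemma}

\begin{proof}
Take worlds $w_0,w_1,\dots$ with $\pi_i(w_n,w_{n+1})=1$. Let $w_n$ carry only the $n$th transition of the run. At $w_n$ put $\varepsilon=2^{-n-1}$, $e=2^{-4^n}$ and $c=e^{k}$, where $k$ is the current value of the counter $c$. Then $\mathsf{ok}$ holds everywhere, and $a_y$ and $h_y$ both equal the next value of $y$.

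In each comparison $\alpha\ll\beta$ in (\ref{eq:c1})--(\ref{eq:c4}) we have $\alpha<1$ and $\beta>0$. The ratio $\alpha/\beta$ is at most one of $2\varepsilon$, $e/\varepsilon^{102}$ and $e$, each of which is summable over $n$. By (ii), the factors in (\ref{eq:omega}) are positive and their distances from $1$ are summable. So the product is positive. \qed
\end{proof}

\begin{lemma}\label{lem:backward}
If $\Omega$ is positive in some model, then the machine has a recurring run.
\end{lemma}

\begin{proof}
The event that the product in (\ref{eq:omega}) is positive has positive probability. On this event every $w_n$ satisfies $\mathsf{ok}$, the values of $\varepsilon$ are summable, and $P_{w_n}(\gamma)\to1$. By (i), the comparisons for the transition carried by $w_n$ hold as strict inequalities for all large $n$.

Two more properties hold almost surely on this event. First, the last clause of $\mathsf{ok}$ and the Markov property at each time show that $\mathsf{mark}$ holds infinitely often. Second, (\ref{eq:markov}) fails only finitely often. This follows from Lemma~\ref{lem:markov} and the conditional Borel--Cantelli lemma: almost surely, if the conditional probabilities of successive events given the past have a finite sum, then only finitely many of the events occur \cite[Section 12.15]{williams}.

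Choose a path with all these properties. Discard an initial segment, so that the inequalities hold from time $0$. The transitions carried by the path fit together and visit the marked state infinitely often. It remains to find integer counter values that satisfy their guards.

Combining (\ref{eq:markov}) with (\ref{eq:c1})--(\ref{eq:c3}) gives, at each step,
\[
\varepsilon'\geq\varepsilon^3,\qquad
\varepsilon^2\leq\frac{e'}{e^4}\leq\varepsilon^{-2},\qquad
\varepsilon^2\leq\frac{c'}{c^4e^{4d}}\leq\varepsilon^{-2}.
\]
Fix a counter $c$, with increments $d_0,d_1,\dots$ along the path, and put
\[
s=-\log f_{w_0}(\varepsilon),\qquad
u_n=-4^{-n}\log f_{w_n}(e),\qquad
z_n=-4^{-n}\log f_{w_n}(c).
\]
Then $s>0$, $z_n\geq0$ and $u_0>102s$. Also $-\log f_{w_n}(\varepsilon)\leq3^ns$, so
\[
|u_{n+1}-u_n|\leq\tfrac s2\left(\tfrac34\right)^n,\qquad
|z_{n+1}-z_n-d_nu_n|\leq\tfrac s2\left(\tfrac34\right)^n .
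\]
Thus $u_n$ has a limit $u\geq100s$, and $|u_n-u|\leq2s(\frac34)^n$. Summing the errors,
\[
\bigl|z_n-z_0-u(d_0+\dots+d_{n-1})\bigr|\leq 2s+8s\leq u/10 .
\]
Let $k_0$ be an integer nearest to $z_0/u$, and let $k_{n+1}=k_n+d_n$. For every $n$,
\[
|z_n/u-k_n|\leq0.6,\qquad 0.98\leq u_n/u\leq1.02 .
\]

If the guard at time $n$ is zero, (\ref{eq:c4}) gives $4z_n<u_n$. Then $0\leq z_n/u<0.255$, so $k_n=0$. If the guard is positive, (\ref{eq:c4}) gives $4z_n>3u_n$. Then $z_n/u>0.735$, so $k_n\geq1$. Doing this for every counter yields a recurring run. \qed
\end{proof}

\begin{theorem}\label{thm:countable}
Equivalence on countable $J$-models is $\Pi^1_1$-complete. It is $\Pi^1_1$-hard already for one unconstrained agent. It is also $\Pi^1_1$-hard for two introspective agents, even on formulae without $\norm$.
\end{theorem}

\begin{proof}
Two formulae are inequivalent iff there exist a countable model and tables for their subformulae and subprotocols that obey the semantics and give them different values at some world. These objects can be coded by one real, and the conditions on it are arithmetical. So equivalence is in $\Pi^1_1$.

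By Lemmas~\ref{lem:forward} and~\ref{lem:backward}, $\Omega$ is equivalent to $\bot$ iff the machine has no recurring run. Lemma~\ref{lem:machine} gives hardness for one agent, and Lemma~\ref{lem:dagger} transfers it to two introspective agents $a,b$.

It remains to remove $\norm$. Since $i$ has the same matrix as $\norm(i;\top?)$, we may assume that $i$ and $\norm$ occur in $\Omega$ only in the form $\norm(i;\beta?)$. After translation, this has the same matrix as
\[
\norm\bigl(a;(\dia b\beta^\dagger)?\bigr)\,;\,\norm(b;\beta^\dagger?).
\]
By Section~\ref{sec:example}, each factor can be replaced by a loop. \qed
\end{proof}

\begin{corollary}
In each of the two cases of Theorem~\ref{thm:countable}, no calculus with a recursively enumerable set of theorems is sound and complete for equivalence on countable models.
\end{corollary}

\section{Conclusion}

On finite models, equivalence of aleatoric formulae with loops and nested conditioning costs no more than propositional dynamic logic, and every false equation has a counterexample of exponential size. On countable models a loop can test the convergence of a series, and this is enough to rule out an effective axiomatisation. Finite models are therefore a suitable setting for a calculus of aleatoric loops. Finding natural axioms for it remains open, as does the extension to updates that are themselves iterated.

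\end{document}
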